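# THE MEMORY COST OF CONTRASTIVE LEARNING WITH A SUPERVISED LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DIET replaces the pairwise loss of Contrastive Learning (CL) by a supervised loss on the datum index. For $n$ examples and embedding dimension $m$, the price is a classifier head with $mn$ parameters. We determine how much of this price is unavoidable, over *all* losses that see one view and its index at a time. The goal is to reach a $1-\varepsilon$ fraction of the optimal contrastive objective with a linear encoder on whitened $d$-dimensional inputs. We prove that the best deterministic loss uses $(1+o(1))\frac{mn}{2}\log_2\frac1\varepsilon$ bits of trainable parameters as $n\to\infty$, so a head of DIET's size is necessary. The best randomized loss uses $\Theta(md/\varepsilon)$ bits for every small $\varepsilon\ge d/n$, and $\Omega(mn)$ bits for smaller $\varepsilon$. For any finite class $\mathcal F$ of nonlinear encoders, $O(\varepsilon^{-1}\log|\mathcal F|)$ bits suffice, and this is optimal in general. Finally, we prove a square-root law. With just enough examples to learn a set of planted features, CL needs $\Theta(md)$ bits and the best supervised loss needs $\Theta(m\sqrt{nd})$. Additional data does not reduce the memory required.

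## 1 INTRODUCTION

Contrastive learning compares pairs of augmented views. DIET (Balestriero, 2023) avoids pairs by training a classifier to predict which example a view came from. The paper *Memory-Efficient Self-Supervised Contrastive Learning with a Supervised Loss* [S-DIET] justified this approach for linear encoders: with squared loss and an isometric head, DIET has the same optimal encoders as the spectral contrastive loss.

That paper identified the $n\times m$ head as the obstacle to scaling. Its remedy loads only a few rows of the head at each step, but all $n$ rows are still stored and trained. One might hope that hashed labels, a factorized head, or a different supervised loss would remove the head. This leaves three questions:

- Is a head that grows with the dataset necessary for a supervised loss to match CL?
- If it can be compressed, what is the optimal trade-off between memory and accuracy?
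- Can more data make up for less memory?

We answer these questions without restricting the architecture, the label code, or the form of the loss. The table gives the number of bits of trainable parameters needed for relative error $\varepsilon$.

| Loss | Bits | Reference |
|---|---|---|
| Pairwise | $O(md\log(1/\varepsilon))$ | Section 3 |
| Supervised, deterministic | $(1+o(1))\frac{mn}{2}\log_2(1/\varepsilon)$ | Theorem 4.1 |
| Supervised, randomized | $\Theta(md/\varepsilon)$ for $d/n\le\varepsilon\le c$ | Theorem 5.1 |

The randomized bound is a factor $1/\varepsilon$ smaller than the parameter count obtained by randomly projecting the labels. It extends to nonlinear encoders (Theorem 5.2). The answer to the third question is no: features with relative eigengap $\rho$ require $md/\rho$ bits at every sample size (Theorem 5.3).

These results concern what the minimizers of a loss can achieve. We do not give a fast algorithm for minimizing the compressed losses.

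## 2 RELATED WORK

**Instance Discrimination.** Per-example parameters or targets appear in Dosovitskiy et al. (2014), Bojanowski & Joulin (2017), Wu et al. (2018), DIET, and IConE (Almpanakis & Kreshuk, 2026). [S-DIET] relates DIET to the spectral contrastive loss of HaoChen et al. (2021), and Reizinger et al. (2025) prove that DIET identifies latent variables. Both analyses keep the full head. We know of no earlier lower bound on the memory that a supervised replacement for CL must use.

**Property Elicitation.** The distributions that share a minimizer of an expected loss form a convex set (Lambert et al., 2008). This observation underlies elicitation complexity (Frongillo & Kash, 2021), and it is our starting point. The closest result is due to Casalaina-Martin et al. (2017). Under a regularity condition, eliciting the 2-norm of a distribution exactly takes as many real parameters as the distribution has, unless the loss sees two observations. Our bounds cover approximate and randomized losses without regularity conditions, and they concern a subspace rather than a number.

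**Polytopes and Random Codes.** Our compressed head is a random codebook in the tradition of Shannon (1959). Building on Nazarov (2003), De et al. (2023) show that $2^{\Theta(\sqrt n)}$ halfspaces are necessary and sufficient to approximate a ball in Gaussian measure. Their lower bound controls how the measure of a polytope responds to dilation. That result is the scalar precursor of our square-root law. We need inequalities that apply to every cell of a convex partition, including exponentially small cells, and to a non-Gaussian matrix distribution.

## 3 BACKGROUND: CONTRASTIVE AND SUPERVISED LOSSES

A dataset is a list $P_1,\dots,P_n$ of finitely supported distributions on $\mathbb R^d$, where $P_i$ is the law of an augmented view of example $i$. We assume $d\ge 2m$ throughout. The letters $c,C$ denote positive absolute constants.

**Contrastive Learning.** For an encoder $f:\mathbb R^d\to\mathbb R^m$, let $Z_f\in\mathbb R^{n\times m}$ have rows $\mathbb E_{x\sim P_i}f(x)$. The alignment of positive pairs is

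$$J(f)=\frac1n\sum_{i=1}^n\mathbb E_{x,x'\sim P_i}\langle f(x),f(x')\rangle=\frac1n\|Z_f\|_F^2 .$$

For linear encoders we take the inputs to be whitened: $\frac1n\sum_i\mathbb E_{P_i}xx^\top=I$. Let $M_{pos}=\frac1n\sum_i(\mathbb E_{P_i}x)(\mathbb E_{P_i}x)^\top$. Up to an additive constant, the spectral contrastive loss of $x\mapsto Wx$ is then $\|W^\top W-M_{pos}\|_F^2$. So CL selects a top eigenspace of $M_{pos}$.

A linear probe depends only on the row space of $W$. We therefore represent an encoder as $x\mapsto U^\top x$, where $U$ lies in the set $\mathrm{St}(d,m)$ of $d\times m$ matrices with orthonormal columns. The contrastive solution maximizes $J(U)=\operatorname{tr}(U^\top M_{pos}U)$. Write $J^*$ for the maximum, and call $U$ **$\varepsilon$-accurate** if $J(U)\ge(1-\varepsilon)J^*$.

If $U$ consists of top eigenvectors and $\|V-U\|\le\delta\le1$ in operator norm, then

$$J(V)\ge\sigma_{\min}(U^\top V)^2J^*\ge(1-2\delta)J^*.\tag{1}$$

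A $\delta$-net of $\mathrm{St}(d,m)$ with at most $(3/\delta)^{md}$ elements exists by a volume argument. So the pairwise objective needs only $O(md\log(1/\varepsilon))$ bits of parameters.

**Supervised Losses.** We count bits, because one real parameter of unlimited precision can index any finite model.

**Definition 3.1.** *A supervised method with $S$ bits consists of an ordered parameter set $\Theta$ with $|\Theta|\le2^S$, a real-valued loss $\ell(\theta;x,i)$, and an encoder $U_\theta$ for each $\theta$. It returns $U_\theta$ for the first minimizer of*

$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\mathbb E_{x\sim P_i}\,\ell(\theta;x,i).$$

*A randomized method draws the loss and the encoders at random, independently of the dataset.*

Let $S_{det}(\varepsilon)$ be the least $S$ for which some method is $\varepsilon$-accurate on every whitened dataset. Define $S_{rand}(\varepsilon)$ in the same way for randomized methods that succeed with probability at least $2/3$ on each such dataset.

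The loss may contain a deep network, a projection head, feature normalization, label smoothing, hashed labels, or any regularizer on the parameters. The batch cross entropy of [S-DIET], averaged over batches, is included, since the other members of a batch enter only through their indices. The only restriction is that different views do not interact.

Our upper bounds all use one loss, with an encoder $f$ and a head $H\in\mathbb R^{n\times m}$ whose $i$-th row is $H_i$:

$$\ell\big((f,H);x,i\big)=-\langle H_i,f(x)\rangle,\qquad \mathcal L(f,H)=-\tfrac1n\langle H,Z_f\rangle.\tag{2}$$

For whitened $f$ and isometric $H$, this is the squared DIET loss up to an additive constant.

**Masked Datasets.** Our lower bounds all use one augmentation, which keeps a random coordinate and binarizes it. Fix $\tau>0$, and call $A\in\mathbb R^{n\times d}$ *admissible* if $\tau|A_{ij}|\le1$ for all $i,j$. The dataset $\mathcal D(A)$ is defined by

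$$P_i\big(\pm\sqrt d\,e_j\big)=\frac{1\pm\tau A_{ij}}{2d}.\tag{3}$$

It is whitened, and $J(U)=\frac{\tau^2}{nd}\|AU\|_F^2$. We take $\tau=1/2$ except in Theorem 5.3.

## 4 THE HEAD IS NECESSARY FOR DETERMINISTIC LOSSES

The equivalence proved in [S-DIET] uses one fixed loss and holds on every dataset. We show that any guarantee of this kind requires a head of DIET's size, even if the guarantee is only approximate.

**Theorem 4.1.** *For all $n\ge2m$ and $\varepsilon\in(0,1)$,*

$$\frac{m(n-2m)}{2}\log_2\frac1\varepsilon\;\le\;S_{det}(\varepsilon)\;\le\;\frac{mn}{2}\log_2\frac1\varepsilon+Cmd\log\frac n\varepsilon .$$

The proof is in Appendix B.2. As $n\to\infty$, the two bounds agree in the leading constant. For example, reaching half of the optimal alignment costs half a bit for each example and each embedding coordinate. This holds even though the encoder being learned has only $md$ entries.

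## 5 COMPRESSING THE HEAD WITH RANDOMNESS

### 5.1 THE OPTIMAL MEMORY

Theorem 4.1 does not apply to randomized losses. The standard way to use randomness is to project the one-hot labels to $O(d/\varepsilon^2)$ dimensions with a subspace embedding (Sarlós, 2006). This leaves a head with $O(md/\varepsilon^2)$ parameters. The optimal dependence on $\varepsilon$ is better.

**Theorem 5.1.** *For all $n\ge Cm$ and $0<\varepsilon\le c$,*

$$c\,m\min\Big\{n,\frac d\varepsilon\Big\}\;\le\;S_{rand}(\varepsilon)\;\le\;C\,\frac{md}{\varepsilon}.$$

The proofs are in Appendix B.3 and B.4. The bounds match for $\varepsilon\ge d/n$. For smaller $\varepsilon$ and $d\le n$, Theorem 4.1 matches the lower bound up to a logarithmic factor. At that accuracy even a randomized loss needs $\Omega(mn)$ bits.

The upper bound restricts $H$ in Eq. 2 to a list of $2^S$ Gaussian matrices. The best of them has $\langle H,Z_f\rangle\approx\sqrt{2S\log 2}\,\|Z_f\|_F$. This maximum has relative fluctuations of order $1/S$, whereas an average of $S$ terms has relative fluctuations of order $1/\sqrt S$. Minimizing over the list therefore measures alignment more precisely than a projection of the same size.

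### 5.2 NONLINEAR ENCODERS

The same construction applies to any class of encoders. As for linear encoders, the normalization that prevents collapse is taken to be part of the class.

**Theorem 5.2.** *The following hold.*

- *Let $\mathcal F$ be any finite class of at least two encoders, and let $\varepsilon\in(0,1)$. There is a randomized supervised method with $C\varepsilon^{-1}\log|\mathcal F|$ bits that, on every dataset, returns $f\in\mathcal F$ with $J(f)\ge(1-\varepsilon)\max_{\mathcal F}J$ with probability at least $2/3$.*
- *If $\varepsilon\le c$ and $n\ge Cd/\varepsilon$, there is a class with $\log_2|\mathcal F|=md+1$ for which every such method needs $c\,\varepsilon^{-1}\log|\mathcal F|$ bits.*

This is proved together with Theorem 5.1. In the worst case, replacing pairs by labels multiplies the size of the model by $\Theta(1/\varepsilon)$. The random heads for a finite class need not be stored, since they can be regenerated from a short seed (Appendix A.3).

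### 5.3 A SQUARE-ROOT LAW FOR FEATURE LEARNING

We now turn from fitting a given dataset to learning from independently sampled examples.

**Setting.** Let $U\in\mathrm{St}(d,m)$ be unknown features of known strength $\rho\in(0,1]$. The rows of $A$ are drawn independently from $\mathcal N(0,I+\rho UU^\top)$. Views follow Eq. 3 with $\tau=1/(2\sqrt{\log(200nd)})$, after clipping each $\tau A_{ij}$ to $[-1,1]$. Define

$$\operatorname{dist}(U,V)=\|UU^\top-VV^\top\|_F/\sqrt m .$$

A method *recovers the features* if, for every $U$, its output is within distance $\delta_0$ of $U$ with probability at least $2/3$. Here $\delta_0$ is a small absolute constant fixed in Appendix A.1.

**Theorem 5.3.** *In this setting:*

- *For every $n$, a randomized supervised method that recovers the features has at least $md/\rho$ bits.*
- *If $n\ge Cd/\rho^2$, some randomized supervised method with $Cmd/\rho$ bits recovers the features.*
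- *If $n\ge Cd/\rho^2$, maximizing the pairwise objective $J$ over a fixed set of $2^{Cmd}$ encoders recovers the features.*

The proof is in Appendix B.5. Order $d/\rho^2$ examples are necessary for any estimator (Cai et al., 2013). At that sample size the optimal supervised memory is $\Theta(m\sqrt{nd})$. This is the geometric mean of the $md$ parameters of CL and the $mn$ parameters of DIET.

**Why supervised losses are limited.** The loss $\mathcal L(\theta)$ is affine in $A$, so the matrices that select a given $\theta$ form a convex set. A general event, such as "$\|AU\|_F$ is large", can be likely when $U$ is planted and exponentially unlikely otherwise. A convex event cannot. We show that if it has probability $p$ when $U$ is planted, then it has probability at least $p^{1+\rho}$ when nothing is planted. In effect, each bit of the parameters carries at most $\rho$ bits about the features.

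## 6 CONCLUSION AND FUTURE WORK

We determined the memory that a supervised loss needs in order to match CL. A head of DIET's size is necessary for deterministic losses. Randomization reduces the cost to $\Theta(1/\varepsilon)$ times the size of the encoder, and no further.

Three questions remain. First, our compressed losses are minimized by exhaustive search, and we do not know whether an efficiently trainable loss can use as little memory. Second, a logarithmic gap remains for randomized losses when $\varepsilon<d/n$. Third, our lower bounds use a strong masking augmentation and measure relative error. Particular families of weaker augmentations may allow smaller heads.

## A TECHNICAL CLARIFICATIONS

### A.1 NOTATION AND STANDARD FACTS

For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\|X\|$ is the operator norm. The matrix $U_\perp$ completes $U$ to an orthogonal matrix. Logarithms are natural unless marked, and $\bar\Phi$ is the standard Gaussian upper tail. We use repeatedly that the mean of a distribution concentrated on a finite-dimensional convex set lies in that set. We also use five published facts.

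**(F1)** (Rogers, 1963.) For $r\in(0,1)$, the unit ball of $\mathbb R^N$ can be covered by $CN^{5/2}r^{-N}$ balls of radius $r$.

**(F2)** (Szarek, 1982; Cai et al., 2013, Lemma 1.) For $\delta\in(0,1]$, the $\delta$-covering number of $\mathrm{St}(d,m)$ in $\operatorname{dist}$ lies between $(c/\delta)^{m(d-m)}$ and $(C/\delta)^{m(d-m)}$.

**(F3)** (Davidson & Szarek, 2001.) Let $N\ge r$. With probability at least $1-2e^{-8}$, every singular value of an $N\times r$ standard Gaussian matrix is within $\sqrt r+4\le5\sqrt r$ of $\sqrt N$.

**(F4)** (Eaton, 1989, Chapter 7.) Let $n,k\ge r$. The first $n$ rows of a uniform element of $\mathrm{St}(n+k,r)$ have density proportional to $\det(I-X^\top X)^{(k-r-1)/2}$ on $\{\|X\|<1\}$. We call this law $\mu_{r,k}$.

**(F5)** (James, 1954.) Fix an $m$-dimensional subspace of $\mathbb R^d$. A uniformly random $m$-dimensional subspace can be generated as the span of the vectors $u_l\cos\varphi_l+w_l\sin\varphi_l$. Here $(u_l)$ is a random orthonormal basis of the fixed subspace, and $(w_l)$ is a random orthonormal family in its complement. The angles $\varphi\in[0,\pi/2]^m$ are independent of these vectors, with density proportional to

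$$\prod_l\sin^{d-2m}\varphi_l\prod_{l<l'}|\sin(\varphi_l-\varphi_{l'})|\,\sin(\varphi_l+\varphi_{l'}).$$

Since $m(d-m)\ge md/2$, (F2) gives an absolute constant $\delta_0\in(0,1/2)$ and a set $\mathcal U\subset\mathrm{St}(d,m)$ with $|\mathcal U|=2^{md+1}$ and all pairwise distances greater than $2\delta_0$. We fix both.

### A.2 SCOPE OF THE LOWER BOUNDS

**Several stages.** Suppose a method minimizes several supervised losses in turn, each chosen using the earlier minimizers. The datasets that produce a given sequence of minimizers still form a convex set. All our lower bounds therefore apply to the total number of bits.

**Nonlinear outputs.** Add a mirrored example $-A_i$ for every row of $A$, and a zero row if needed for parity. A random view is now uniform on the $2d$ points $\pm\sqrt d\,e_j$. Any encoder on these points can be written as $f(\pm\sqrt d\,e_j)=g_j\pm\sqrt d\,We_j$.

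If $f$ has mean zero and covariance at most $I$, then $\sum_jg_j=0$ and $\|W\|\le1$. Hence $J(f)=J(x\mapsto Wx)\le J(U)$ for any $U$ whose span contains the rows of $W$. So the lower bounds of Theorems 4.1 and 5.1 also hold, with $\lfloor n/2\rfloor$ in place of $n$, for methods that return such nonlinear encoders.

### A.3 STORING THE RANDOM HEADS

The method of Theorem 5.2 can be described, given $\mathcal F$, by $O\big((S+\log 2nm)\log 2nm\big)$ random bits. We follow the approach of Indyk (2006).

The proof of Lemma B.3 uses only two properties of the random list. The first is pairwise independence of its entries. The second is the value of $\Pr[\langle H,Z\rangle>t]$ for fixed $\|Z\|_F\le1$ and $t\ge1$, where an additive error of $2^{-S}/1000$ is harmless.

Let $\zeta=2^{-S}/10^4$. Generate each entry of $H$ from $O(\log(nm/\zeta))$ bits, and round the partial sums of $\langle H,Z\rangle$ to the same number of bits. This changes the sum by at most $\zeta$, except with probability $\zeta$. The exact sum has density at most $1$ on $[1/2,\infty)$, so the tail probability changes by at most $2\zeta$.

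The rounded test is a read-once branching program of length $nm$ and width $\mathrm{poly}(nm/\zeta)$. The generator of Nisan (1992) fools all such programs to error $\zeta$ with seed length $O(\log(nm/\zeta)\log 2nm)$. Append $\lceil\log_2|\mathcal F|\rceil$ bits to the seed to select each encoder with probability at least $1/(2|\mathcal F|)$. Finally, take the seed of entry $\theta$ to be $\alpha\theta+\alpha'$, for uniform elements $\alpha,\alpha'$ of a finite field. These seeds are uniform and pairwise independent, and only $\alpha,\alpha'$ are stored.

## B PROOF OF THEOREMS

### B.1 CONVEX CELLS

Call $V$ *$\varepsilon$-accurate for a matrix $A$* if $\|AV\|_F^2\ge(1-\varepsilon)\max_U\|AU\|_F^2$.

**Lemma B.1.** *Let $2m\le d'\le d$. A deterministic method with $S$ bits defines a partition of $\mathbb R^{n\times d'}$ into at most $2^S$ convex cells $K_\theta$, with labels $V_\theta\in\mathrm{St}(d',m)$. If $A\in K_\theta$ is admissible and the method is $\varepsilon$-accurate on $\mathcal D([A\;0])$, then $V_\theta$ is $\varepsilon$-accurate for $A$. When $d'=d$, the label is the output of the method.*

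*Proof.* By Eq. 3, $\mathcal L(\theta)$ is an affine function of $A$. Extend it to all matrices, and let $K_\theta$ be the set where $\theta$ is the first minimizer. This set is defined by finitely many strict and weak affine inequalities, so it is convex.

Let $T$ be the first $d'$ rows of $U_\theta$, and choose $V_\theta$ whose span contains the columns of $T$. Then $TT^\top\preceq V_\theta V_\theta^\top$, so $\|AV_\theta\|_F\ge\|[A\;0]U_\theta\|_F$. Appending zero columns does not change the optimum. $\square$

### B.2 PROOF OF THEOREM 4.1

We show that every cell is small, because its label must remain accurate at the mean of each of its slices.

**Lemma B.2.** *Let $\sigma$ be uniform on the unit sphere of $\mathbb R^{k+1}$, with $k\ge1$. If $\nu\ll\sigma$ has mean $y$, then $\mathrm{KL}(\nu\|\sigma)\ge-\frac k2\log(1-\|y\|^2)$.*

*Proof.* Let $r=\|y\|<1$ and $q(x)=(1-r^2)^{k/2}(1-\langle y,x\rangle)^{-k}$. A coordinate under $\sigma$ has density proportional to $(1-t^2)^{k/2-1}$. The substitution $s=(t-r)/(1-rt)$ gives

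$$(1-s^2)^{k/2-1}ds=(1-r^2)^{k/2}(1-rt)^{-k}(1-t^2)^{k/2-1}dt .$$

Hence $\int q\,d\sigma=1$, and so $\mathrm{KL}(\nu\|\sigma)\ge\mathbb E_\nu\log q$. By Jensen's inequality, this is at least $\frac k2\log(1-r^2)-k\log(1-r^2)$. $\square$

**Lower bound.** We may assume $n>2m$. Apply Lemma B.1 with $d'=2m$, and draw $A$ uniformly from $\mathrm{St}(n,2m)$. Fix a cell $K$ with label $V$, and put $Y=AV$ and $B=AV_\perp$. Condition on $B$, and suppose that $p=\Pr[A\in K\mid B]>0$.

Let $z=\mathbb E[Y\mid B,\,A\in K]$. By convexity, $zV^\top+BV_\perp^\top$ is admissible and lies in $K$. On this matrix $V$ has value $\|z\|_F^2$, while $V_\perp$ has value $\|B\|_F^2=m$. Accuracy therefore forces

$$\|z\|_F^2\ge(1-\varepsilon)m .$$

Before conditioning on $A\in K$, each column of $Y$, given $B$ and the earlier columns, is uniform on a sphere of dimension at least $n-2m$. Let $y_j$ be the mean of column $j$ given $B$, the earlier columns, and $A\in K$. Conditioning on an event of probability $p$ has divergence $\log(1/p)$. The chain rule, Lemma B.2 and Jensen's inequality give

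$$\log\frac1p\ge\frac{n-2m}2\sum_{j=1}^m\mathbb E\log\frac1{1-\|y_j\|^2}\ge\frac{m(n-2m)}2\log\frac1{1-\|z\|_F^2/m}\ge\frac{m(n-2m)}2\log\frac1\varepsilon .$$

Averaging over $B$, every cell has probability at most $\varepsilon^{m(n-2m)/2}$. The cell probabilities sum to one, which proves the bound.

**Upper bound.** Let $r^2=\varepsilon(1-1/n)$. Cover the unit Frobenius ball of $\mathbb R^{n\times m}$ as in (F1), and let $\mathcal H$ consist of the nonzero centers, normalized. A unit vector within distance $r$ of a center makes an acute angle with it whose sine is at most $r$. Thus for every $Z$,

$$\sqrt{1-r^2}\,\|Z\|_F\le\max_{H\in\mathcal H}\langle H,Z\rangle\le\|Z\|_F .$$

Use Eq. 2 with $H\in\mathcal H$, and with the encoder in an operator-norm net of radius $\varepsilon/(2n)$. By Eq. 1, every minimizer has alignment at least $(1-r^2)(1-\varepsilon/n)J^*\ge(1-\varepsilon)J^*$. The number of parameter values is at most $C(mn)^{5/2}r^{-mn}(6n/\varepsilon)^{md}$. Taking logarithms gives the claim. $\square$

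### B.3 PROOF OF THE UPPER BOUNDS IN THEOREMS 5.1 AND 5.2

Let $Q$ be a data-independent distribution on a class $\mathcal F$ of encoders. For $\theta=1,\dots,2^S$, independently draw $f_\theta\sim Q$ and a standard Gaussian matrix $H_\theta$. Use the loss of Eq. 2. In this subsection, $J^*=\max_{\mathcal F}J$ and $\mathcal F_u=\{f:J(f)\ge(1-u)J^*\}$.

**Lemma B.3.** *Let $0<\varepsilon\le1/2$ and $b\ge1$. Suppose that*

$$Q(\mathcal F_{j\varepsilon})\le e^{bj}\,Q(\mathcal F_\varepsilon)\quad\text{for all integers }j\ge1.\tag{4}$$

*If $S=\lceil Cb/\varepsilon\rceil$, the output lies in $\mathcal F_{2\varepsilon}$ with probability at least $0.9$.*

*Proof.* We may assume $J^*>0$. The method maximizes the score $\langle H_\theta,Z_{f_\theta}\rangle/\sqrt{nJ^*}$. Given $f_\theta$, this score is $\mathcal N(0,J(f_\theta)/J^*)$.

Taking $j=\lceil1/\varepsilon\rceil$ in Eq. 4 gives $Q(\mathcal F_\varepsilon)\ge e^{-2b/\varepsilon}$. Also $\bar\Phi(s)\ge ce^{-s^2}$. So for large $C$ there is $t>0$ with $t^2\ge20b/\varepsilon$ and

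$$2^S\,Q(\mathcal F_\varepsilon)\,\bar\Phi\big(t/\sqrt{1-\varepsilon}\big)=20 .$$

The number of scores above $t$ has mean at least $20$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/20$.

The function $e^{s^2/2}\bar\Phi(s)$ is decreasing. So for $j\ge2$ with $j\varepsilon<1$, an encoder outside $\mathcal F_{j\varepsilon}$ scores above $t$ with probability at most

$$\bar\Phi\big(t/\sqrt{1-j\varepsilon}\big)\le e^{-t^2(j-1)\varepsilon/2}\,\bar\Phi\big(t/\sqrt{1-\varepsilon}\big).$$

Sum over the shells $\mathcal F_{(j+1)\varepsilon}\setminus\mathcal F_{j\varepsilon}$ and use Eq. 4. The expected number of $\theta$ with $f_\theta\notin\mathcal F_{2\varepsilon}$ and score above $t$ is at most

$$20\sum_{j\ge2}e^{b(j+1)-10b(j-1)}<0.02 .$$

So with probability at least $0.93$, some score exceeds $t$ and every such score belongs to an encoder in $\mathcal F_{2\varepsilon}$. $\square$

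For a finite class, take any $Q$ that gives each encoder mass at least $1/(2|\mathcal F|)$. Then Eq. 4 holds with $b=\log(2|\mathcal F|)$. Applying the lemma with $\varepsilon/2$ proves the first part of Theorem 5.2. The upper bound in Theorem 5.1 follows in the same way from the next lemma.

**Lemma B.4.** *If $Q$ is uniform on $\mathrm{St}(d,m)$, then Eq. 4 holds with $b=md$ on every dataset.*

*Proof.* Apply (F5) with the fixed subspace spanned by $m$ top eigenvectors of $M_{pos}$. This subspace is invariant under $M_{pos}$, so the cross terms vanish and

$$J^*-J(V)=\sum_{l=1}^m\big(u_l^\top M_{pos}u_l-w_l^\top M_{pos}w_l\big)\sin^2\varphi_l .$$

Every coefficient is nonnegative. Fix the vectors $u_l,w_l$ and consider the map $\varphi\mapsto s\varphi$ with $s=2/(\pi\sqrt j)$. Since $\sin(s\varphi_l)\le\frac{\pi s}{2}\sin\varphi_l$, it sends $\mathcal F_{j\varepsilon}$ into $\mathcal F_\varepsilon$.

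By concavity, $\sin(sx)\ge s\sin x$ on $[0,\pi]$. So the density in (F5) at $s\varphi$ is at least $s^{m(d-2m)+m(m-1)}$ times the density at $\varphi$. The Jacobian of the map is $s^m$. Therefore

$$Q(\mathcal F_\varepsilon)\ge s^{m(d-m)}Q(\mathcal F_{j\varepsilon})\ge e^{-jmd}Q(\mathcal F_{j\varepsilon}).\qquad\square$$

### B.4 PROOF OF THE LOWER BOUNDS IN THEOREMS 5.1 AND 5.2

The proof has three steps. We first show that an accurate output identifies a planted subspace, and reduce the lower bound to an inequality for convex sets. We then prove a dilation inequality for convex sets of matrices. Finally, we plant a subspace by dilating $m$ directions of a random matrix. The Gram matrix of a Gaussian matrix fluctuates too much to treat $\varepsilon<\sqrt{d/n}$, so we use the law in (F4).

**Lemma B.5** (Identification). *Let $\rho,\varepsilon\in(0,1]$ and $\lambda>0$. Suppose $\|A^\top A/\lambda-(I+\rho UU^\top)\|\le\varepsilon$. Then every $V\in\mathrm{St}(d,m)$ satisfies*

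$$\Big|\frac{\|AV\|_F^2}{\lambda m}-(1+\rho)+\frac\rho2\operatorname{dist}(U,V)^2\Big|\le\varepsilon.\tag{5}$$

*In particular, $\|AV\|_F^2\ge(1-\varepsilon)\|AU\|_F^2$ implies $\operatorname{dist}(U,V)^2\le8\varepsilon/\rho$.*

*Proof.* Eq. 5 follows from $\|U^\top V\|_F^2=m(1-\operatorname{dist}(U,V)^2/2)$. Applying it to both $V$ and $U$ gives

$$1+\rho-\tfrac\rho2\operatorname{dist}(U,V)^2+\varepsilon\ge(1-\varepsilon)(1+\rho-\varepsilon)\ge1+\rho-3\varepsilon.\qquad\square$$

**Lemma B.6** (Counting). *Let $\nu$ be a probability measure on $\mathbb R^{n\times d}$, and let $a>0$. Let $\nu_U$, for $U\in\mathcal U$, be measures satisfying*

$$\nu(K)\ge\nu_U(K)^{1+a}\quad\text{for every convex Borel set }K.\tag{6}$$

*Consider a random partition into at most $2^S$ labelled convex cells. Suppose that for every $U\in\mathcal U$, the cells whose labels are within $\delta_0$ of $U$ have expected total $\nu_U$-mass at least $1/2$. Then $S\ge md/a$.*

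*Proof.* A label $V_\theta$ is within $\delta_0$ of at most one $U\in\mathcal U$. Let $p_\theta=\nu_U(K_\theta)$ for that $U$, and let $p_\theta=0$ if there is none. Some realization of the partition has $\sum_\theta p_\theta\ge|\mathcal U|/2=2^{md}$. For that realization, Hölder's inequality gives

$$1=\sum_\theta\nu(K_\theta)\ge\sum_\theta p_\theta^{1+a}\ge2^{-aS}\Big(\sum_\theta p_\theta\Big)^{1+a}\ge2^{md-aS}.\qquad\square$$

**Lemma B.7** (Conditional means). *Suppose the law of $Y\in\mathbb R^{n\times m}$ and the set $\Omega$ are invariant under left multiplication by orthogonal matrices $O$. Suppose $g(OY)=Og(Y)$ and $\|g(Y)\|\le L$ on $\Omega$. If $E\subset\Omega$ has probability $p>0$, then*

$$\big\|\mathbb E[g(Y)\mid E]\big\|_F^2\le\frac{6L^2}{n}\log\frac1p .$$

*Proof.* Write an $n\times n$ standard Gaussian matrix as $G=O(G^\top G)^{1/2}$. Then $O$ is uniform and independent of $G^\top G$. So $\mathbb E[G\mid O]=(\mathbb Es)\,O$, where $s$ is a uniformly chosen singular value of $G$. We have $\mathbb Es^2=n$ and $\mathbb Es^4=n(2n+1)$, so Hölder's inequality gives $(\mathbb Es)^2\ge n/3$. By Jensen's inequality, $\mathbb Ee^{\langle M,O\rangle}\le\exp(3\|M\|_F^2/(2n))$ for every $M$.

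Let $y=\mathbb E[g(Y)\mid E]$. By Jensen's inequality and invariance, every $T\in\mathbb R^{n\times m}$ satisfies

$$p\,e^{\langle T,y\rangle}\le\mathbb E\big[1_\Omega(Y)\,e^{\langle T,Og(Y)\rangle}\big]\le\exp\frac{3L^2\|T\|_F^2}{2n}.$$

Take $T=ny/(3L^2)$. $\square$

**Lemma B.8** (Dilation). *Let $0<\kappa\le1$, $0\le\beta\le\kappa n$ and $0<\eta\le\kappa/8$. Let $\mu$ be the probability measure on $\{Y\in\mathbb R^{n\times m}:\|Y\|<1\}$ with density proportional to $\det(I-Y^\top Y)^\beta$. Let $\Omega=\{Y:I-Y^\top Y\succeq\frac\kappa2I\}$. Then every convex Borel set $K$ satisfies*

$$\mu\big((1+\eta)K\big)\ge\mu(K\cap\Omega)^{1+126\eta}.$$

*Proof.* Let $E=K\cap\Omega$ and $p=\mu(E)$, and assume $p>0$. Put $h=\log(1/p)$ and $z=\mathbb E[Y\mid E]$. Then $z\in K$, so convexity gives $E+\eta z\subset(1+\eta)K$. We bound the measure of this translate.

Let $\psi(Y)=-\beta\log\det(I-Y^\top Y)$. Its gradient $2\beta Y(I-Y^\top Y)^{-1}$ has operator norm at most $4n$ on $\Omega$. Applying Lemma B.7 to $Y$ and to $\nabla\psi(Y)$ gives

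$$\|z\|_F^2\le6h/n,\qquad\big\|\mathbb E[\nabla\psi(Y)\mid E]\big\|_F^2\le96nh.\tag{7}$$

For $Y\in\Omega$ and $s\in[0,\eta]$, set $Y_s=Y+sz$. Since $\|z\|\le1$, we have $\|Y_s\|\le1-\kappa/4+\eta\le1-\kappa/8$. Thus $R=(I-Y_s^\top Y_s)^{-1}$ has norm at most $8/\kappa$. The matrix $D=Y_s^\top z+z^\top Y_s$ has $\|D\|_F\le2\|z\|_F$, and so

$$\frac{d^2}{ds^2}\psi(Y_s)=2\beta\operatorname{tr}(Rz^\top z)+\beta\operatorname{tr}(RDRD)\le\beta\Big(\frac{16}\kappa+\frac{256}{\kappa^2}\Big)\|z\|_F^2\le\frac{272n}\kappa\|z\|_F^2 .$$

Taylor's theorem and $\eta\le\kappa/8$ give

$$\psi(Y+\eta z)-\psi(Y)\le\eta\langle\nabla\psi(Y),z\rangle+17\eta n\|z\|_F^2 .$$

By Eq. 7, the mean of the right side on $E$ is at most $24\eta h+102\eta h$. Jensen's inequality now yields

$$\mu(E+\eta z)=p\,\mathbb E\big[e^{\psi(Y)-\psi(Y+\eta z)}\mid E\big]\ge p\,e^{-126\eta h}.\qquad\square$$

**Lemma B.9** (Concentration). *Let $n\ge r$ and $k\ge10^4r$, and draw $X\sim\mu_{r,k}$. With probability at least $0.99$, all eigenvalues of $I-X^\top X$ lie in the interval $\frac k{n+k}\big(1\pm25\sqrt{r/k}\big)$.*

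*Proof.* Let $G$ be an $(n+k)\times r$ standard Gaussian matrix, with first $n$ rows $G_1$ and last $k$ rows $G_2$. We may take $X=G_1(G^\top G)^{-1/2}$. Then

$$I-X^\top X=(G^\top G)^{-1/2}G_2^\top G_2(G^\top G)^{-1/2}.$$

Let $\xi=5\sqrt{r/k}\le1/20$. By (F3) applied to $G$ and $G_2$, with probability at least $1-4e^{-8}$ the eigenvalues are within a factor $\big(\frac{1+\xi}{1-\xi}\big)^2\le1+5\xi$ of $\frac{k}{n+k}$. $\square$

**The main case.** Assume $C_1d/n\le\varepsilon\le\varepsilon_0$, where $C_1$ is a large absolute constant and $\varepsilon_0$ is a small one. Set

$$\eta=\frac{4\varepsilon}{\delta_0^2},\quad\rho=(1+\eta)^2-1,\quad k=\lceil16\eta n\rceil,\quad\kappa=\frac k{n+k},\quad\beta=\frac{k-d-1}2 .$$

For small $\varepsilon_0$ we have $\rho\le1$ and $k\le n$. Since $\eta n\ge1$, it follows that $8\eta\le\kappa\le17\eta$, that $\kappa\le1/2$, and that $\beta\le\kappa n$. Also $k/d\ge64C_1/\delta_0^2$. So for large $C_1$,

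$$k\ge10^4d,\qquad100\kappa\sqrt{d/k}\le\varepsilon.\tag{8}$$

Let $\nu=\mu_{d,k}$ and draw $X\sim\nu$. For $U\in\mathcal U$, define the planted matrix $A=X(I+\eta UU^\top)$. It is admissible because $\|A\|\le2$.

*Accuracy identifies $U$.* By Lemma B.9, with probability at least $0.99$ we have $\|X^\top X-(1-\kappa)I\|\le25\kappa\sqrt{d/k}$. On this event, Eq. 8 gives

$$\Big\|\frac{A^\top A}{1-\kappa}-(I+\rho UU^\top)\Big\|\le\varepsilon .$$

Since $\rho\ge2\eta=8\varepsilon/\delta_0^2$, Lemma B.5 shows that any output $V$ with $J(V)\ge(1-\varepsilon)J(U)$ is within $\delta_0$ of $U$.

*Planting is a dilation.* Put $B=XU_\perp$ and $Y=(I-BB^\top)^{-1/2}XU$. Then

$$\det(I-X^\top X)=\det(I-BB^\top)\det(I-Y^\top Y).$$

Moreover, $\|X\|<1$ exactly when $\|B\|<1$ and $\|Y\|<1$, and the Jacobian of this change of variables depends only on $B$. Hence $Y$ is independent of $B$, and its law is the measure $\mu$ of Lemma B.8. This law equals $\mu_{m,k'}$ with $k'=k-d+m\ge10^4m$. Since $\frac34\cdot\frac{k'}{n+k'}\ge\frac\kappa2$, Lemma B.9 gives $\mu(\Omega)\ge0.99$.

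Define $\nu_U(K)=\Pr[A\in K,\ Y\in\Omega]$. For convex $K$, the slice

$$K^B=\big\{Y:(1+\eta)(I-BB^\top)^{1/2}YU^\top+BU_\perp^\top\in K\big\}$$

is convex. We have $A\in K$ exactly when $Y\in K^B$, and $X\in K$ exactly when $Y\in(1+\eta)K^B$. By Lemma B.8 and Jensen's inequality,

$$\nu(K)=\mathbb E_B\,\mu\big((1+\eta)K^B\big)\ge\big(\mathbb E_B\,\mu(K^B\cap\Omega)\big)^{1+126\eta}=\nu_U(K)^{1+126\eta}.$$

*Conclusion.* Suppose the method succeeds with probability at least $2/3$ on each dataset. Then with probability at least $2/3-0.02>1/2$, the output is within $\delta_0$ of $U$ and $Y\in\Omega$. Lemmas B.1 and B.6 give

$$S\ge\frac{md}{126\eta}=\frac{\delta_0^2}{504}\cdot\frac{md}\varepsilon .$$

The argument compared the output only with the planted $U\in\mathcal U$. It therefore also proves the second part of Theorem 5.2, with $\mathcal F=\mathcal U$.

**The remaining cases.** Let $\varepsilon\le\varepsilon_0$ be arbitrary. Put

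$$d'=\min\{d,\lfloor\varepsilon_0n/C_1\rfloor\},\qquad\varepsilon'=\max\{\varepsilon,C_1d'/n\}.$$

The assumption $n\ge Cm$ gives $d'\ge2m$, and we have $C_1d'/n\le\varepsilon'\le\varepsilon_0$. The main case used only the labelled convex partition. So by Lemma B.1 it applies in dimension $d'$ with accuracy $\varepsilon'$, and gives

$$S\ge c\,m\min\{d'/\varepsilon,\;n/C_1\}.$$

Either $d'=d$, or $d'/\varepsilon\ge n/(2C_1)$. In both cases Theorem 5.1 follows. $\square$

### B.5 PROOF OF THEOREM 5.3

We use an elementary Gaussian counterpart of Lemma B.8.

**Lemma B.10.** *Let $\gamma$ be a standard Gaussian measure. For convex $K$ and $t\ge1$, we have $\gamma(tK)\ge\gamma(K)^{t^2}$.*

*Proof.* Assume $p=\gamma(K)>0$, and let $z$ be the mean of $\gamma$ conditioned on $K$. By Jensen's inequality, $pe^{\|z\|^2}\le\int e^{\langle z,x\rangle}d\gamma=e^{\|z\|^2/2}$. So $e^{-\|z\|^2/2}\ge p$. Convexity gives $K+(t-1)z\subset tK$. A second use of Jensen's inequality gives

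$$\gamma(tK)\ge p\,e^{-(t-1)\|z\|^2-(t-1)^2\|z\|^2/2}=p\,e^{-(t^2-1)\|z\|^2/2}\ge p^{t^2}.\qquad\square$$

Each $A_{ij}$ has variance at most $2$. By the choice of $\tau$ and a union bound, no entry is clipped with probability at least $0.99$.

**Lower bound.** Let $\nu$ be the standard Gaussian measure on $\mathbb R^{n\times d}$, let $\nu_U$ be the law of $A$, and put $t=\sqrt{1+\rho}$. For convex $K$, define the convex slice $K^B=\{Y:tYU^\top+BU_\perp^\top\in K\}$. With $B$ standard Gaussian, Lemma B.10 and Jensen's inequality give

$$\nu(K)=\mathbb E_B\,\gamma(tK^B)\ge\big(\mathbb E_B\,\gamma(K^B)\big)^{1+\rho}=\nu_U(K)^{1+\rho}.$$

If a method recovers the features, then the cell containing $A$ has its label within $\delta_0$ of $U$ with probability at least $2/3-0.01$. Lemma B.6 with $a=\rho$ gives $S\ge md/\rho$.

**Upper bounds.** Let $\varepsilon=\delta_0^2\rho/8$. If $n\ge Cd/\rho^2$, then (F3) gives $\|A^\top A/n-(I+\rho UU^\top)\|\le\varepsilon$ with probability at least $0.99$. Assume this holds and that no entry is clipped.

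By Lemmas B.3 and B.4, a supervised method with $O(md/\rho)$ bits is $\varepsilon$-accurate with probability at least $0.9$. By Lemma B.5, its output is then within $\delta_0$ of $U$.

For the pairwise objective, take a $\delta_0/2$-net in $\operatorname{dist}$. By (F2), it can be chosen with at most $2^{Cmd}$ elements. Let $V_0$ be a net point within $\delta_0/2$ of $U$, and let $V$ maximize $J$ over the net. Applying Eq. 5 to $V$ and $V_0$ gives

$$\operatorname{dist}(U,V)^2\le\operatorname{dist}(U,V_0)^2+\frac{4\varepsilon}\rho\le\frac{\delta_0^2}4+\frac{\delta_0^2}2<\delta_0^2.\qquad\square$$
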